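# POOLING OR TUNING: THE EXACT VALUE OF MIXING SOURCE-ANCHORED CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A source-anchored correction has one tuning parameter, its anchor strength. FORTA gives an example in which pooling several strengths beats the best single strength. This work determines how large such an advantage can be. For squared loss, and for logistic cross-entropy in the local large-sample limit, the answer depends on the condition number $\kappa$ of the target curvature relative to the anchor matrix. The largest factor by which pooling reduces the tuned excess risk is exactly $4\kappa/(1+\sqrt\kappa)^2$ for $\kappa\le4$ and $2-2/(\kappa-1)^2$ for $\kappa\ge4$. The worst-case loss from keeping only $M$ anchors decays exponentially in $M$, and we find the exact exponent. For unrestricted $\kappa$, this relative loss is $(\pi^2/12+o(1))/M^2$. Classification error obeys no such limit. Its pooling gain is unbounded in three dimensions for every $\kappa>1$.

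## 1 INTRODUCTION

An anchored correction fits target labels while penalizing its distance from a source model. Varying the penalty traces a path from the source to the unanchored fit. A learner can select one point of this path or pool the predictions of several points.

FORTA (Anonymous, 2026, Theorem 5.2) compares these options in a computer-certified construction. Its routed pool has error below .2198, while separate tuning in each regime gives .225. The advantage comes from a regime in which two anchors make disjoint mistakes. The example raises a general question: **how much can a pool of anchors gain over the best anchor, and how many anchors does it need?**

We answer both parts. The maximal gain has a closed form whose expression changes at $\kappa=4$. It is approached by averaging the source with the unanchored fit. Small pools are always nearly optimal: at $\kappa=100$, three anchors come within 2.1% of the best pool of any size. These limits hold for the training loss. We show that they fail for classification error, the loss used in FORTA's theorem.

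## 2 Related Work

**Averaging versus selection.** Peng & Yang (2022) ask when averaging nested least-squares models improves on selecting one; see also Cui & Yang (2026). The closest result we know is Theorem 1 of Xu & Zhang (2022). Under ordering conditions on the signal, it shows that nested averaging at most halves the risk. Our Theorem 5.3 contains this bound as the case $M=1$, for all ordered smoothers and all signals. We have not found the dependence on $\kappa$ or on the number of pool members in earlier work.

**Combining regularized estimators.** Breiman (1996) stacks ridge regressions, and Kelly et al. (2023) use ridge mixtures for spectral shrinkage. Bellec & Yang (2020) match the best ordered smoother at constant additive cost. Chen et al. (2023) prove gains from data-driven nested stacking. Comparing spectral filters one coordinate at a time follows Dhillon et al. (2013) and Ali et al. (2019).

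**Approximation and quantization.** Our exponential upper bound adapts rational interpolation of Markov functions (Gonchar, 1978; Beckermann et al., 2022). The new part of that theorem is a learning problem whose risk attains the same exponent. We also use Chebyshev grids, dithering, and classical quantization asymptotics (Graf & Luschgy, 2000).

## 3 Problem: Pooling Source-Anchored Corrections

Fix frozen features $Z_1,\dots,Z_W\in\mathbb R^n$ with $J=W^{-1}\sum_jZ_jZ_j^\top\succ0$. Responses are $Y_j=w_*^\top Z_j+\varepsilon_j$, with centered, uncorrelated, unit-variance noise. For source weight $w_0$ and anchor matrix $A\succ0$, define

$$\widehat w_\lambda=\arg\min_w\Big\{\frac1{2W}\sum_j(Y_j-w^\top Z_j)^2+\frac\lambda2(w-w_0)^\top A(w-w_0)\Big\}.\tag{1}$$

Strengths range over $[0,\infty]$, with $\widehat w_\infty=w_0$.

Let $s_i$ be the eigenvalues of $J^{1/2}A^{-1}J^{1/2}$. After rescaling $A$, a condition number of at most $\kappa$ means $s_i\in[1,\kappa]$. When $A$ is the source second moment, as in FORTA, $\kappa$ measures anisotropic covariate shift.

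A *pool* averages predictions with a finitely supported probability measure $q$ on strengths. We identify it with its filter

$$g=\int g_\lambda\,dq(\lambda),\qquad g_\lambda(s)=\frac s{s+\lambda}.$$

Work in the eigenbasis, with $\theta=\sqrt WJ^{1/2}(w_*-w_0)$ and $G=\operatorname{diag}(g(s_i))$. The pooled weight satisfies

$$\sqrt WJ^{1/2}(\widehat w-w_*)=G(\theta+\xi)-\theta,\tag{2}$$

where $\xi$ is centered with identity covariance. Its excess prediction risk, multiplied by $W$, is

$$R(g)=\sum_i\big[v_i\,g(s_i)^2+b_i\,(1-g(s_i))^2\big],\qquad v_i=1,\quad b_i=\theta_i^2.\tag{3}$$

Let $R_M$ be the minimum over pools of at most $M$ anchors, and $R_*$ the minimum over all pools. Both are attained by compactness. Thus $R_1$ is the risk of the best single strength. Define

$$\Gamma_M(\kappa)=\sup R_M/R_*,$$

over all dimensions, spectra in $[1,\kappa]$, and $\theta\ne0$. Put $\Gamma_M(\infty)=\sup_\kappa\Gamma_M(\kappa)$.

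Allowing arbitrary $v_i,b_i\ge0$ with $R_*>0$ does not change this supremum. Give $s_i$ multiplicity $\lfloor tv_i\rfloor+1$ and total squared signal $tb_i$. The resulting risk, divided by $t$, converges uniformly to the weighted risk as $t\to\infty$. We therefore use arbitrary weights.

## 4 Rounding: Replacing a Pool by Fewer Anchors

Suppose a random pool $f$ satisfies, at every eigenvalue,

$$\mathbb Ef^2\le Cg^2,\qquad \mathbb E(1-f)^2\le C(1-g)^2.\tag{4}$$

Then $\mathbb ER(f)\le CR(g)$ for every signal. We obtain such a comparison for a single anchor in two steps.

The first step concentrates weight near the median strength. Let $\lambda(u)$, $0<u<1$, be the quantile function of $q$. For $m\in[0,\frac12]$, put

$$S=m^2+(1-m)^2,\qquad u_0=\frac14+\frac{m^2}{2S}.$$

Draw $V$ uniformly from $[u_0,1-u_0]$ and form

$$f_V=\frac m{u_0}\int_0^{u_0}g_{\lambda(u)}\,du+(1-2m)\,g_{\lambda(V)}+\frac m{u_0}\int_{1-u_0}^1g_{\lambda(u)}\,du.\tag{5}$$

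The second step replaces $f_V$ by one anchor. A smaller $m$ makes the first step more costly and the second less costly. The best balance gives the exact constant.

## 5 Analysis: Pooling Gains and Their Limits

### 5.1 WHY POOLING AT MOST HALVES THE RISK

**Theorem 5.1 (Exact gain over the best anchor).**

$$\Gamma_1(\kappa)=\begin{cases}\dfrac{4\kappa}{(1+\sqrt\kappa)^2},&1\le\kappa\le4,\\[3mm] 2-\dfrac2{(\kappa-1)^2},&\kappa\ge4.\end{cases}$$

The gains at $\kappa=1,2,4,10$ are approximately $1$, $1.37$, $1.78$, and $1.98$. Moderate shift therefore permits almost the full factor two. In the extremal problem, the source is correct where the anchor is weak and wrong where it is strong. Its best single anchor is unique for $1<\kappa\le4$ and splits into two for $\kappa>4$. Appendix A.1 gives the proof.

### 5.2 WHEN A FEW ANCHORS SUFFICE

Let $K(k)$ be the complete elliptic integral of the first kind with modulus $k$. For $1<\kappa<\infty$, set

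$$h(\kappa)=\frac{2\pi K(\kappa^{-1/2})}{K(\sqrt{1-1/\kappa})}\ \ge\ \frac{2\pi^2}{\log(16\kappa)}.$$

Define

$$\beta_L=\min_{z_1,\dots,z_L>0}\ \max_{1\le z\le\sqrt\kappa}|B(z)|,\qquad B(z)=\prod_{j=1}^L\frac{z_j-z}{z_j+z}.$$

We use Zolotarev's classical solution of this problem (Akhiezer, 1990; Beckermann & Townsend, 2017, Section 3). The minimizer $B_L$ takes the values $\pm\beta_L$ alternately at $L+1$ points of the interval. Moreover, $e^{-hL/2}\le\beta_L\le2e^{-hL/2}$.

**Theorem 5.2 (Exact exponent under bounded shift).** *With $L=M+1$ and $\ell=\log\kappa>0$,*

$$1+\frac{\beta_L^2}{1024\,\ell L^2(L+\sqrt\ell)^2}\ \le\ \Gamma_M(\kappa)\ \le\ \Big(\frac{1+\beta_{2M-1}}{1-\beta_{2M-1}}\Big)^4.$$

*Consequently, $M^{-1}\log(\Gamma_M(\kappa)-1)\to-h(\kappa)$.*

At $\kappa=100$ we have $\beta_5<.0025$, so $\Gamma_3(100)<1.021$. The exponent tends to zero as $\kappa$ grows, but a polynomial guarantee remains.

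**Theorem 5.3 (Exact constant under unrestricted shift).** *For every $M$,*

$$\Gamma_M(\infty)\le\sec^2\frac\pi{2M+2}.$$

*As $M\to\infty$, $M^2(\Gamma_M(\infty)-1)\to\pi^2/12$.*

Three anchors are thus always within 17.2% of the best pool. The upper bounds in this theorem use only (3) and the ordering of the filters. They also apply to nested models and other ordered smoothers. Appendices A.2 and A.3 prove the two theorems.

### 5.3 WHY CLASSIFICATION ERROR ESCAPES THE LIMIT

Now take $W$ i.i.d. examples with $P(Y=1\mid Z)=\sigma(w_*^\top Z)$, where $\sigma$ is the sigmoid. Assume $Z$ has a finite, nonsingular second moment. Replace the data term in (1) by mean cross-entropy, and pool probabilities as $\sum_kq_k\sigma(\widehat w_{\lambda_k}^\top Z)$. This is the candidate family analyzed in FORTA.

We use the local framework of Hjort & Claeskens (2003). Put $J=\mathbb E[\sigma'(w_*^\top Z)ZZ^\top]$, hold $\theta$ fixed, and let $W\to\infty$. Source bias and sampling error then have the same order. A fixed pool's *local risk* is the mean of the limiting distribution of $W$ times its excess loss.

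**Theorem 5.4 (Cross-entropy and classification separate).**

*(i) The local cross-entropy risk is $R(g)/2$. Theorems 5.1–5.3 therefore hold for it.*

*(ii) For every $\kappa>1$ and $C<\infty$, there is an instance with $Z\sim N(0,I_3)$ and condition number at most $\kappa$ with the following property. The local classification risk of every strength in $[0,\infty]$ is at least $C$ times that of a pool of the source and one anchor.*

FORTA's population example needs a positive floor on the strength. Part (ii) needs no floor, because sampling noise penalizes weak anchors. The pool turns its bias into a rescaling of $w_*$, which does not move the decision boundary. Appendix A.4 gives the proof.

## 6 Conclusion

For the training loss, pooling anchors has an exactly computable worst-case advantage, and a few anchors capture nearly all of it. For classification error, the relative advantage is unbounded. These results compare oracle weights within a regime. They do not cover weights that depend on the candidates' training labels, or the transient cost of delayed feedback. The logistic statements are asymptotic. For fixed $M\ge2$, we give bounds on $\Gamma_M(\kappa)$ rather than its exact value.

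## REFERENCES

N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. FORTA: Feedback-guided predictive distribution correction for heterogeneous test-time adaptation. Submitted to ICLR 2027, 2026.

B. Beckermann, J. Bisch, and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. *Numerical Algorithms*, 2022.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

P. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*, 2020.

L. Breiman. Stacked regressions. *Machine Learning*, 1996.

X. Chen, J. Klusowski, and Y. S. Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2023.

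G. Cui and Y. Yang. Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189, 2026.

P. Dhillon, D. Foster, S. Kakade, and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.

A. A. Gonchar. On the speed of rational approximation of some analytic functions. *Math. USSR-Sbornik*, 1978.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

N. L. Hjort and G. Claeskens. Frequentist model average estimators. *JASA*, 2003.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

B. Kelly, S. Malamud, M. Pourmohammadi, and F. Trojani. Universal portfolio shrinkage. Working paper, 2023.

J. Peng and Y. Yang. On improvability of model selection by model averaging. *Journal of Econometrics*, 2022.

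W. Xu and X. Zhang. From model selection to model averaging: A comparison for nested linear models. arXiv:2202.11978, 2022.

## A Proofs

### A.1 Proof of Theorem 5.1: one anchor

For $k>0$ and $a,b\ge0$, let $N_k(a,b)$ be the larger root of

$$N^2-(a+b)N+\rho\,ab=0,\qquad\rho=1-1/k.\tag{6}$$

It is the top eigenvalue of the symmetric matrix with diagonal $a,b$ and off-diagonal entry $\sqrt{ab/k}$. Hence it is homogeneous and nondecreasing in $(a,b)$. Also,

$$N_k(\alpha,1-\alpha)=\tfrac12\Big(1+\sqrt{1-4\rho\,\alpha(1-\alpha)}\Big).\tag{7}$$

**Lemma A.1.** *Let $f=mf^++(1-2m)g_\tau+mf^-$, where $0\le m\le\frac12$. Suppose $f^+$ pools strengths at most $\tau$ and $f^-$ pools strengths at least $\tau$. Put $c=N_\kappa(m,1-m)$. Some $\lambda$ satisfies, at every eigenvalue,*

$$c\,g_\lambda\le f,\qquad c\,(1-g_\lambda)\le1-f.$$

*Proof.* The first condition at $s$ is a lower bound on $\lambda$. The second at $s'$ is an upper bound. It suffices to show that each such pair is compatible.

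Put $k=s/s'$. As $\lambda$ increases, $P_\lambda=(g_\lambda(s),1-g_\lambda(s'))$ moves from $(1,0)$ to $(0,1)$ along the curve $N_k=1$, whose equation is

$$x+y-1=\rho xy.\tag{8}$$

Let $(a,b)=(f(s),1-f(s'))$. By homogeneity, $(a,b)=N_k(a,b)P_\lambda$ for some $\lambda$. We therefore need only $N_k(a,b)\ge c$.

If $k\le1$, the graph $y=(1-x)/(1-\rho x)$ is convex. Mixtures of its points lie on or above it, so $N_k(a,b)\ge1\ge c$.

If $k>1$, the graph is concave. Write $(x,y)=P_\tau$. Each $P_\lambda$ with $\lambda\le\tau$ dominates a point of the chord from $P_\tau$ to $(1,0)$. For $\lambda\ge\tau$, the same holds with $(0,1)$. Thus, coordinatewise,

$$(a,b)\ge(a',b'):=(\alpha+\gamma x,\ \alpha'+\gamma y)$$

for some $\alpha,\alpha'\in[0,m]$ and $\gamma=1-\alpha-\alpha'$. By symmetry, assume $\alpha\ge\alpha'$.

Put $N_0=N_k(\alpha,1-\alpha)$. Then $N_0\ge1-\alpha$, and (7) gives $N_0\ge c$. Since $(\alpha-\alpha'x)(1-y)\ge0$, we have $\alpha y+\alpha'x\le\alpha+\alpha'xy$. Expanding $a'b'$ gives

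$$a'b'\le(1-\alpha)(\alpha+\gamma xy)\le\alpha(1-\alpha)+N_0\gamma xy.$$

Multiply by $\rho$. Equations (6) and (8) yield

$$\rho\,a'b'\le N_0(1-N_0)+N_0(a'+b'-1).$$

So the quadratic (6) for $(a',b')$ is nonpositive at $N_0$. Therefore $N_k(a,b)\ge N_k(a',b')\ge N_0\ge c$. □

**Cost of concentration.** We claim that (5) satisfies (4) with $C=2S$. For $m=\frac12$ we have $f_V=g$, so assume $m<\frac12$.

Let $F_V(z)$ be the value of (5) when $g_{\lambda(u)}$ is replaced by $\mathbf 1\{u\le z\}$. For $z\in[u_0,1-u_0]$, it equals $1-m$ if $V\le z$, and $m$ otherwise. Since $1-2u_0=((1-m)^2-m^2)/(2S)$,

$$\mathbb EF_V(z)^2=m^2+2S(z-u_0)=2S\big(z-\tfrac14\big)\le2Sz^2.$$

On each outer interval, $F_V$ is almost surely a deterministic affine function. The bound $F_V(z)\le\sqrt{2S}\,z$ holds at its endpoints, using $2S\ge1$ at $z=1$. Hence $\|F_V(z)\|_{L^2}\le\sqrt{2S}\,z$ on $[0,1]$.

For fixed $s$, the step function $u\mapsto g_{\lambda(u)}(s)$ is a nonnegative combination of these indicators. Minkowski's inequality gives $\|f_V(s)\|_{L^2}\le\sqrt{2S}\,g(s)$. Reflecting $u\mapsto1-u$ gives the bound for $1-f_V$.

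**Optimization.** Apply Lemma A.1 to each $f_V$. This gives

$$R_1\le\frac{2S}{c^2}R(g)=2(x^2+y^2)R(g),\qquad(x,y)=\frac{(m,1-m)}c.$$

Up to reflection, these points cover the curve $N_\kappa=1$. Thus

$$\Gamma_1(\kappa)\le2\min_{N_\kappa(x,y)=1}(x^2+y^2).\tag{9}$$

For $\kappa=1$, the right side is one. Otherwise put $\rho=1-1/\kappa$ and $t=x+y$. On the curve, $t$ ranges over $[1,2\sqrt\kappa/(1+\sqrt\kappa)]$, and

$$x^2+y^2=t^2-2(t-1)/\rho.$$

The unconstrained minimizer $t=1/\rho$ is feasible exactly when $\kappa\ge4$. Its value is $1-(\kappa-1)^{-2}$. For $\kappa\le4$, the minimum is at $x=y=\sqrt\kappa/(1+\sqrt\kappa)$.

**Sharpness.** Take $R(g)=g(\kappa)^2+(1-g(1))^2$. Then $R_1$ is the minimum in (9). The pool $(g_0+g_\infty)/2$ has risk $1/2$, so (9) is an equality. □

### A.2 Proof of Theorem 5.2: bounded shift

**Upper bound.** Let $g$ be a pool other than $g_0$ or $g_\infty$. Let $z_j$ be the zeros of $B=B_{2M-1}$, which are distinct by alternation.

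A nontrivial linear combination of $1$ and the functions $\lambda\mapsto g_\lambda(z_j^2)$ has at most $2M-1$ zeros on $[0,\infty]$. These $2M$ functions therefore form a Chebyshev system. For such a system, every positive measure shares its moments with a positive measure having at most $M$ atoms (Karlin & Studden, 1966, Chapter II). Hence some $M$-anchor pool $f$ agrees with $g$ at every $z_j^2$.

For $t>0$ and $\operatorname{Re}z>0$, define

$$C_g(z)=\frac{u-tz(1-u)}{u+tz(1-u)},\qquad u=g(z^2).$$

The numerator has modulus at most that of the denominator exactly when $|u|^2\operatorname{Re}z\le\operatorname{Re}(\bar uz)$. This describes a disc in $u$. It contains every $g_\lambda(z^2)$, and hence every pool. Numerator and denominator cannot both vanish. Thus $C_g$ and $C_f$ are analytic and bounded by one.

Their difference vanishes at the $z_j$. Dividing out these Blaschke factors gives $|C_g-C_f|\le2|B|$.

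Fix $z\in[1,\sqrt\kappa]$. Let $O$ be the ratio of the odds $g/(1-g)$ and $f/(1-f)$ at $z^2$. Choose $tz$ to be their geometric mean. Then

$$C_g(z)=-C_f(z)=\frac{\sqrt O-1}{\sqrt O+1},\qquad\text{so}\qquad\max\{O,O^{-1}\}\le\Big(\frac{1+\beta_{2M-1}}{1-\beta_{2M-1}}\Big)^2.$$

Both $f/g$ and $(1-f)/(1-g)$ are at most $\max\{O,O^{-1}\}$. Equation (4) completes the upper bound.

**An oscillating function.** For the lower bound, take $B=B_L$ with $L=M+1$. Since $B(-z)=1/B(z)$, the function

$$T=\tfrac12\big(B(z)+B(z)^{-1}\big)$$

is rational of degree $L$ in $\lambda=-z^2$. For $\lambda\ge0$,

$$T=\cos\phi,\qquad\phi=\sum_j\phi_j,\qquad\phi_j=2\arctan(\sqrt\lambda/z_j),$$

where the $z_j$ are now the zeros of $B_L$. The phase increases from $0$ to $L\pi$, with

$$\tfrac12|\sin\phi|\le\frac{d\phi}{d\log\lambda}=\tfrac12\sum_j\sin\phi_j\le\frac L2.\tag{10}$$

Let $\lambda_1,\dots,\lambda_L$ be the zeros of $T$. Let $q^*$ be uniform on them, with filter $g$.

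**The spectrum.** For $0<c<\beta_L$, alternation gives exactly $2L$ simple solutions $r_i\in[1,\sqrt\kappa]$ of $B(r)=\pm c$. Changing variables gives

$$\int_{\beta_L/8}^{\beta_L/4}\sum_i\frac{dc}{r_i|B'(r_i)|}\le\int_1^{\sqrt\kappa}\frac{dr}r=\frac\ell2.$$

Choose $c\in[\beta_L/8,\beta_L/4]$ for which the sum is at most $4\ell/\beta_L\le\ell/c$. Put $s_i=r_i^2$ and $\delta=2c/(1+c^2)\le\frac12$.

The equations $T=\pm1/\delta$ have precisely the simple solutions $\lambda=-s_i$. Partial fractions give

$$\Phi(\lambda):=\frac{T^2}{1-\delta^2T^2}=\Phi(\infty)+\sum_i\zeta_i\,g_\lambda(s_i).$$

At $-s_i$ we have $|dT/d\lambda|=(1-c^2)|B'(r_i)|/(4c^2r_i)$. Computing the residue,

$$|\zeta_i|=\frac1{2\delta^3s_i|dT/d\lambda|}=\frac{(1+c^2)^3}{4c(1-c^2)\,r_i|B'(r_i)|}\le\frac1{c\,r_i|B'(r_i)|}.$$

Therefore $\|\zeta\|_1\le\ell/c^2$.

**The risk.** Choose $v_i=(\zeta_i)_+/g(s_i)$ and $b_i=(-\zeta_i)_+/(1-g(s_i))$. Then $0<R(g)\le\|\zeta\|_1$.

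For a pool $f$ with weights $q$, write $e_i=f(s_i)-g(s_i)$. Since $\Phi$ vanishes on the support of $q^*$, we have $\sum_i\zeta_ie_i=\int\Phi\,dq$. Expanding (3),

$$\Delta:=R(f)-R(g)=2\int\Phi\,dq+\sum_i(v_i+b_i)e_i^2\ \ge\ \int T^2dq+\sum_i|\zeta_i|e_i^2.\tag{11}$$

In particular, $R_*=R(g)$.

**A missing anchor.** Suppose $q$ has at most $L-1$ atoms. One of the $L$ disjoint intervals $|\phi-\phi(\lambda_j)|<\pi/2$ contains none of them. For this $j$, set

$$\psi(\lambda)=\frac T{1-\delta T}\cdot\frac{\lambda+\lambda_j}{\lambda-\lambda_j}.$$

The singularity at $\lambda_j$ is removable, and (10) gives $|\psi(\lambda_j)|\ge1$. The function vanishes at the other zeros of $T$. Hence $|\int\psi\,dq^*|\ge1/L$.

On the support of $q$, (10) gives $|\log(\lambda/\lambda_j)|\ge\pi/L$. There,

$$|\psi|\le2|T|\coth\frac\pi{2L}\le4L|T|.$$

Finally, $T/(1-\delta T)-T/(1+\delta T)=2\delta\Phi$, and $|s_i-\lambda_j|\le s_i+\lambda_j$. Comparing residues shows that $\psi=\psi(\infty)+\sum_i\eta_ig_\lambda(s_i)$ with $|\eta_i|\le2\delta|\zeta_i|$. Cauchy–Schwarz and (11) give

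$$\frac1L\le\Big|\int\psi\,dq\Big|+\sum_i|\eta_ie_i|\le\big(4L+2\delta\|\zeta\|_1^{1/2}\big)\sqrt\Delta\le4(L+\sqrt\ell)\sqrt\Delta.$$

Dividing $\Delta$ by $R_*\le64\ell/\beta_L^2$ proves the lower bound. Both $\beta_{M+1}^2$ and $\beta_{2M-1}$ equal $e^{-hM+O(1)}$, which gives the exponent. □

### A.3 Proof of Theorem 5.3: unrestricted shift

**Reduction to quantization.** Let $g$ be an optimal pool with support $\lambda_1<\dots<\lambda_N$. Write $\overline g=g_{\lambda_1}$, $\underline g=g_{\lambda_N}$, and $\omega_i=v_i+b_i$. In sums over $i$, filters are evaluated at $s_i$.

The derivative of $R$ at $g$ vanishes toward every support member. Any pool $f$ on this support therefore satisfies

$$R(f)=R_*+\sum_i\omega_i(f-g)^2.\tag{12}$$

The same expansion gives

$$0\le\sum_i\big[v_i\overline g\,\underline g+b_i(1-\overline g)(1-\underline g)\big]=R_*-\sum_i\omega_i(\overline g-g)(g-\underline g).\tag{13}$$

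Suppose a random grid in $[0,1]$ has at most $M+1$ points, including $0$ and $1$. Suppose its nearest-point map $Q$ satisfies

$$\mathbb E(Q(z)-z)^2\le\epsilon\,z(1-z)\quad\text{for all }z\in[0,1].\tag{14}$$

Replace the cumulative weights $z_j$ of $g$ by $Q(z_j)$. The resulting pool $f$ has at most $M$ anchors. With $d_j=g_{\lambda_j}-g_{\lambda_{j+1}}\ge0$, we have $g=\underline g+\sum_{j<N}z_jd_j$. Minkowski and Cauchy–Schwarz give

$$\mathbb E(f-g)^2\le\epsilon\Big(\sum_{j<N}d_j\sqrt{z_j(1-z_j)}\Big)^2\le\epsilon(g-\underline g)(\overline g-g).$$

By (12) and (13), $R_M\le(1+\epsilon)R_*$.

**A deterministic grid.** Put $x=\pi/(2M+2)$ and

$$a_j=\frac12\Big(1-\frac{\cos((2j+1)x)}{\cos x}\Big),\qquad j=0,\dots,M.$$

Write $z=(1-\cos\phi)/2$. At $\phi=2jx$ and $\phi=(2j+2)x$,

$$(z-a_j)^2=z(1-z)\tan^2x.$$

The left side minus the right side is convex in $z$, so it is nonpositive between these points. Thus (14) holds with $\epsilon=\tan^2x$. This proves the first claim.

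**A random grid.** Now put $x=\pi/(2L)$. Shift the lattice $2x\mathbb Z$ uniformly. Map its at most $L+2$ points in $[-x,\pi+x]$ through $\phi\mapsto(1-\cos\phi)/2$. The nearest lattice point to a fixed $\phi\in[0,\pi]$ is $\phi+U$, with $U$ uniform on $[-x,x]$. Hence

$$\mathbb E(Q(z)-z)^2\le\tfrac14\big[\mathbb E(1-\cos U)^2+\sin^2\phi\ \mathbb E\sin^2U\big]\le\frac{x^4}{80}+\frac{x^2}3z(1-z).$$

Where $z(1-z)\ge x$, this gives (14) with $\epsilon=x^2/3+x^3$.

The remaining angles are within $O(\sqrt x)$ of $0$ or $\pi$. Cover them with $O(\sqrt L)$ points of the deterministic grid with angle $x/2$, including its endpoints. For large $L$, its constant $\tan^2(x/2)$ is at most $x^2/3$. We may take $L=M-O(\sqrt M)$, which gives $\epsilon=(\pi^2/12+o(1))/M^2$.

**Sharpness.** Fix $0<\eta<\frac12$. On $[\eta,1-\eta]$, put

$$p(z)=[z(1-z)]^{-3/2},\qquad I=\int p^{1/3}=\int z(1-z)\,p(z)\,dz.$$

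Take an equally spaced grid $z_1>\dots>z_n$ with Riemann weights $\omega_i$ for $p$. Set $b_i=\omega_iz_i$ and $v_i=\omega_i(1-z_i)$. Then

$$R(g)=\sum_i\omega_i\big[(g(s_i)-z_i)^2+z_i(1-z_i)\big].$$

Choose $s_i=t^{n-i}$ and let $t\to\infty$. The anchor path converges in Hausdorff distance to the vectors $(1,\dots,1,u,0,\dots,0)$ with $u\in[0,1]$. Their convex hull contains $(z_i)_i$. A mixture of $M$ such vectors takes at most $M+1$ values outside at most $M$ coordinates.

Letting $n\to\infty$ makes those exceptional coordinates negligible. Therefore

$$\Gamma_M(\infty)\ge1+\frac{D_{M+1}}I,\qquad D_k=\min_{|\mathcal Q|\le k}\int\operatorname{dist}(z,\mathcal Q)^2p(z)\,dz.$$

For a compactly supported density, Zador's theorem states that $k^2D_k\to\frac1{12}(\int p^{1/3})^3$ (Graf & Luschgy, 2000, Theorem 6.2). Both sides scale linearly with $p$, so normalization is immaterial. Thus $\liminf_MM^2(\Gamma_M(\infty)-1)\ge I^2/12$. Finally, $I\to\pi$ as $\eta\to0$. □

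### A.4 Proof of Theorem 5.4: logistic corrections

**The local limit.** Write $w=w_*+u/\sqrt W$. Multiply the anchored objective by $W$ and subtract its data term at $w_*$. By the central limit theorem and the law of large numbers, its finite-dimensional distributions converge to those of

$$\tfrac12u^\top Ju-u^\top J^{1/2}\xi+\tfrac\lambda2(u+J^{-1/2}\theta)^\top A(u+J^{-1/2}\theta),$$

with one $\xi\sim N(0,I)$ shared by all finite strengths. For convex objectives, such convergence implies convergence of minimizers when the limiting minimizer is unique (Hjort & Pollard, 1993). The source has $u=-J^{-1/2}\theta$ exactly. The scaled heads therefore converge jointly to vectors $u_k$, and $\bar u=\sum_kq_ku_k$ satisfies

$$J^{1/2}\bar u=G(\theta+\xi)-\theta.$$

By the extended continuous mapping theorem, it suffices to compute losses along deterministic convergent sequences of scaled heads. Along such a sequence, the pooled logit is

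$$w_*^\top Z+W^{-1/2}(\bar u^\top Z+o(1)),$$

locally uniformly in $Z$. It lies between the members' logits. Its distance from $w_*^\top Z$ is thus at most $H\|Z\|/\sqrt W$ for some constant $H$.

**Cross-entropy.** Conditional excess cross-entropy is at most one eighth of the squared logit error. Taylor expansion and dominated convergence give the scaled limit $\bar u^\top J\bar u/2$. Its mean is $R(g)/2$. Every spectrum and signal can be realized by choosing $A$ and $w_0$. This proves (i).

**Classification error.** Let $Z\sim N(0,I_3)$ and let $w_*=e$ be a unit vector. Put $\Pi=I-ee^\top$. The excess error is the expectation of $|2\sigma(e^\top Z)-1|$ on the event of disagreement with the Bayes rule.

Substitute $e^\top Z=t/\sqrt W$. For large $W$, disagreement requires $|t|\le2H\|\Pi Z\|$. Dominated convergence gives the scaled limit

$$\frac1{2\sqrt{2\pi}}\,\mathbb E\int|t|\,\mathbf 1\{t(t+\bar u^\top\Pi Z)<0\}\,dt=\frac{\|\Pi\bar u\|^2}{4\sqrt{2\pi}}.$$

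By rotational symmetry, $J$ is a positive combination of $\Pi$ and $ee^\top$. The local classification risk is therefore a fixed positive multiple of

$$\mathcal E(g)=\|\Pi(I-G)\theta\|^2+\operatorname{tr}(\Pi G^2).$$

**Construction.** Choose distinct $s_1,s_2,s_3\in[1,\kappa]$ and $0<\epsilon<1$. Take the pool $g=(1-\epsilon)g_\infty+\epsilon g_1$, and set

$$e\propto(1-g(s_i))_i,\qquad A=J^{1/2}\operatorname{diag}(s_i^{-1})J^{1/2},\qquad\theta=r(1,1,1).$$

Its bias is parallel to $e$, so $\mathcal E(g)\le2\epsilon^2$.

No single anchor with $\lambda>0$ has bias parallel to $e$. For finite $\lambda$, this would require

$$\lambda(s+1)=c\,(s+\lambda)\big((1-\epsilon)s+1\big)$$

at three distinct points, with $c\ne0$. The difference of the two sides has degree exactly two, so this is impossible. For $\lambda=\infty$, the bias has equal coordinates, while $e$ does not.

By compactness, a large enough $r$ makes the bias term at least $1/2$ for all $\lambda\in[1,\infty]$. For $\lambda\le1$, every $g_\lambda(s_i)$ is at least $1/2$, so the variance term is at least $1/2$. Hence

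$$\min_{\lambda\in[0,\infty]}\frac{\mathcal E(g_\lambda)}{\mathcal E(g)}\ge\frac1{4\epsilon^2}.$$

Choosing $\epsilon$ small proves (ii). □
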